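\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{LEM}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Exact comparison of time-dependent probabilities in Markovian fluid models:\\ one buffer is decidable, two are not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far Markovian fluid models with rational data can be solved exactly. For one buffer, we show that the joint distribution function of the level, its minimum and its maximum, at a rational time and rational thresholds, is the value of a computable Siegel $E$-function. Such probabilities can therefore be compared exactly. For two buffers driven by a common Markov chain, in parallel, in tandem or with any other fixed open routing, we show that exact comparison of the probabilities that both buffers are empty is undecidable, at every fixed time and in steady state. Net rates equal to zero are allowed, and the number of phases is part of the input. It is also undecidable whether two parallel fluid queues are independent in steady state.
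\end{abstract}

\begin{description}
\item[Keywords:] Markov modulated fluid, Distribution in finite time, Fluid network, Product form, $E$-function, Undecidability
\end{description}

\section{Introduction}

Fluid models driven by a finite Markov chain owe much of their success to the fact that they can be solved exactly. The stationary distribution of a single buffer is obtained from an algebraic Riccati equation and a matrix exponential, see Rogers \cite{Rogers} and Asmussen \cite{Asmussen}. Matters become much harder if one asks for the distribution at a fixed time, or if one adds a second buffer. We show that these two difficulties are of different natures.

In the simplest model, a \textit{phase process} $\{\varphi(t)\}$ with generator $A$ selects a rate $c_{\varphi(t)}$, and the \textit{level} is
\begin{equation}\label{eq:level}
X(t)=X(0)+\int_0^t c_{\varphi(s)}\,\mathrm{d}s .
\end{equation}
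This is the \textit{random walk}, and its reflection at zero is the \textit{fluid queue}. For both, Dendievel and Latouche \cite{DL} study the level at a time $\theta$ jointly with its minimum or its maximum over $[0,\theta]$. Following Asmussen et al.\ \cite{AAU} and Ramaswami et al.\ \cite{RWS}, they replace $\theta$ by an Erlang variable. Other approaches use uniformization (Sericola \cite{Sericola}), Laplace transforms and their numerical inversion (Ahn and Ramaswami \cite{AhnRam}, Deniskin and Poloni \cite{DP}), or matrix-exponential horizons (Akar et al.\ \cite{Akar}). Each of them ends with an approximation or an infinite series.

For several buffers, the stationary distribution is known under structural assumptions, for instance when one buffer can only decrease while the other is empty. See Kroese and Scheinhardt \cite{KS}, D\k{e}bicki et al.\ \cite{DDR}, O'Reilly and Scheinhardt \cite{OS} and Van Houdt \cite{VH}. For more general models there are operator equations (Bean and O'Reilly \cite{BO}) and bounds on tail decay rates (Miyazawa \cite{Miyazawa}).

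To discuss whether an exact solution exists, one needs a test which separates it from a convergent approximation. We use the following one: an exact solution should allow us to tell whether two probabilities are equal, and if not, which is the larger. The time-dependent distribution of a finite Markov chain with rational rates passes this test, as Aziz et al.\ \cite{Aziz} showed by means of the Lindemann--Weierstrass theorem. We obtain two results, both for rational data.

First, \textit{one buffer passes the test at every finite horizon}. This holds for any number of phases, with or without boundaries, and even if the level acts on the phase. The probabilities studied in \cite{DL} are $E$-functions of the speed of the phase process, and their differential equations can be computed (Theorem \ref{thm:one}). This generalizes the classical Bessel function formulas for two phases. Exact comparison then follows from the work of Andr\'e \cite{Andre}, Beukers \cite{Beukers} and Adamczewski and Rivoal \cite{AR} on the values of $E$-functions.

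Second, \textit{two buffers fail the test}, at every finite horizon and in steady state. This holds for each fixed open routing, with stable buffers and an irreducible phase process which never sees the levels (Theorem \ref{thm:two}). Hence there is no general solution of the usual matrix-analytic kind. For two parallel queues, one cannot even decide whether the stationary distribution of the levels has product form (Theorem \ref{thm:product}). The construction uses net rates equal to zero, and its number of phases is not bounded.

The closest earlier results are those of Gamarnik \cite{G02,G07} and Gamarnik and Katz \cite{GK}, who prove undecidability for constrained random walks and for multiclass queueing networks by simulating counter machines. There, queue lengths are integers, and the rules of motion provide the tests for zero. Here there are only two levels, every displacement is a continuous random variable, and the environment receives no information. Our counters are stored in \textit{signed combinations of Erlang distributions}, and the wrong branches of a computation cancel each other. Two ingredients are classical. Laguerre functions turn exponential convolutions into shifts (Keilson and Nunn \cite{KN}), and signed weights can be simulated by a stochastic automaton (Turakainen \cite{Turakainen}).

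The models are defined in the next section. Section \ref{sec:method} introduces a class of measures whose masses are $E$-functions. We treat one buffer in Section \ref{sec:one} and two buffers in Section \ref{sec:two}; the proof of Theorem \ref{thm:two} does not use Sections \ref{sec:method} and \ref{sec:one}. Section \ref{sec:ill} gives examples, among them the parallel and tandem queues.

\section{Fluid models}\label{sec:models}

All numerical data are rational. A set is called \textit{polyhedral} if it is defined by a finite Boolean combination of linear inequalities with rational coefficients. We write $e_i$ for the unit vectors and $|u|$ for the sum of the components of a nonnegative vector $u$.

\subsection{One buffer}

We use a model with feedback, of the kind considered by da Silva Soares and Latouche \cite{dSSL}. The phase space $\cS=\{1,\dots,m\}$ is split into $\cS_+$, $\cS_-$ and $\cS_0$ according to the sign of $c_i$, and $C=\diag(c_i)$. Each phase $i$ has a \textit{layer} $J_i$, which is a compact interval of positive length, and $A_{ij}=0$ if $J_i\neq J_j$. For $i\notin\cS_0$, let $\beta_i$ be the endpoint of $J_i$ towards which the level moves.

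The process starts in a phase $i_0$ at a level $a\in J_{i_0}$. The level follows (\ref{eq:level}) and the phase follows $A$, with one addition. Whenever the phase is $i\notin\cS_0$ and the level is $\beta_i$, the phase is immediately replaced by $k$ with probability $\Gamma_{ik}$. We call this a \textit{boundary jump}, and we assume that
\begin{equation}\label{eq:nonzeno}
\Gamma_{ik}>0\quad\Longrightarrow\quad \beta_i\in J_k,\ \text{ and either } k\in\cS_0 \text{ or } \beta_k\ne\beta_i .
\end{equation}
Thus one boundary jump does not immediately trigger another. Let $V_i(t)$ be the time spent in phase $i$ during $[0,t]$, so that $X(t)=a+\langle c,V(t)\rangle$. We study the probabilities
\begin{equation}\label{eq:p}
\PP[V(\theta)\in B,\ \varphi(\theta-)=j],\qquad \theta>0,\quad B\subset\R^m\text{ polyhedral}.
\end{equation}

These cover the quantities of \cite{DL}. Indeed, give all phases the same layer. To make one of its endpoints reflecting, let the boundary jump there lead from $i$ to a copy of $i$ with rate $0$, which moves to each original phase $k\ne i$ at rate $A_{ik}$. To record that an endpoint is crossed, let the jump lead to an absorbing phase with rate $0$. An endpoint which is not needed is placed out of reach. A level which reaches a recording endpoint from the interior before time $\theta$ crosses it almost surely, so strict inequalities on the extrema are handled through $B$. In this way, the joint distribution function of level, minimum, maximum and phase is a finite signed sum of terms (\ref{eq:p}), for the random walk, the fluid queue and the queue with finite capacity. The set $B$ may also constrain any number of accumulated rewards $\langle\rho,V(\theta)\rangle$.

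\subsection{Two buffers}

Now $\{\varphi(t)\}$ is an ordinary finite Markov chain, without feedback. The rates $c_i$ are vectors in $\Q^2$, and $X(t)$ is given by (\ref{eq:level}) with $X(0)=0$. A fraction $r_k\in[0,1]$ of the output of buffer $k$ flows into the other buffer. The routing is \textit{open}, that is, $r_1r_2<1$. The contents of the buffers are
\[
Z_1=X_1+Y_1-r_2Y_2\ \ge 0,\qquad Z_2=X_2+Y_2-r_1Y_1\ \ge 0,
\]
where $Y_k$, the unused capacity of buffer $k$, is continuous and nondecreasing, starts from $0$, and increases only when $Z_k=0$. These conditions determine $Z=(Z_1,Z_2)$, see Harrison and Reiman \cite{HR}. We call this model a \textit{network}. Parallel queues correspond to $r_1=r_2=0$, and queues in tandem to $r_1=1$, $r_2=0$.

A network is \textit{stable} if $Z(t)$ converges in distribution, and we denote the limit by $Z(\infty)$.

\section{$E$-functions and algebraic measures}\label{sec:method}

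An \textit{$E$-function} with rational coefficients is a series $f(z)=\sum_n f_nz^n/n!$ which satisfies a nonzero linear differential equation with coefficients in $\Q[z]$, and for which $|f_n|$ and the common denominator of $f_0,\dots,f_n$ grow at most exponentially. To \textit{compute} $f$ means to produce such an equation and a procedure which gives the $f_n$. Sums and products of $E$-functions are $E$-functions, and can be computed. We use two published results. The first one also holds for $E$-functions with algebraic coefficients.

\begin{Thm}[Adamczewski and Rivoal \cite{AR}, Theorem 2]\label{thm:AR}
There is an algorithm which, given an $E$-function $f$, determines whether it is a transcendental function. If it is, the algorithm lists the finitely many algebraic points at which $f$ takes an algebraic value, together with these values. \hfill$\square$
\end{Thm}

An $E$-function which is not transcendental is a polynomial, and its differential equation gives a bound on its degree. In all cases, therefore, one can decide whether $f(1)=0$.

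\begin{Thm}[Lipshitz \cite{Lipshitz}]\label{thm:Lip}
Let $F\in\Q[[y_0,\dots,y_d]]$ be algebraic, and let $f_n$ be its coefficient of $(y_0\cdots y_d)^n$. Then $(f_n)$ satisfies a nonzero linear recurrence with polynomial coefficients, which can be computed from an algebraic equation for $F$. \hfill$\square$
\end{Thm}

Lipshitz proves this, constructively, for all differentially finite series, and these include the algebraic ones.

Call a series $\psi(y)=\sum_k\psi_ky^k\in\Q[[y_1,\dots,y_d]]$ \textit{admissible} if it is algebraic, converges near $0$, and $N\psi(Ny)$ has integer coefficients for some integer $N\geq1$. It is given by an algebraic equation and a procedure for its coefficients. Admissible series form a $\Q$-algebra. If $\psi$ is a square matrix of admissible series with $\psi(0)=0$, the entries of $(I-\psi)^{-1}$ are admissible. These operations are effective.

Let $\gamma_0=\delta_0$, and let $\gamma_n(\mathrm dt)=t^{n-1}\mathrm dt/(n-1)!$ on $\R_+$ for $n\ge1$. For $k\in\N^d$, put $\gamma_k=\gamma_{k_1}\otimes\dots\otimes\gamma_{k_d}$, so that $\gamma_k*\gamma_l=\gamma_{k+l}$. To an admissible series we associate the locally finite signed measure
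\[
\gamma[\psi]=\sum_k\psi_k\,z^{|k|}\,\gamma_k \qquad\text{on }\R_+^d .
\]
Here $z>0$ is a parameter. The measures below depend on $z$, but the data which describe them do not.

A measure on $\R^m_+$ is \textit{elementary} if it is the image of $1_\Omega\,\gamma[\psi]$ under a rational affine map $\Lambda:\Omega\to\R_+^m$, where $\Omega\subset\R^d_+$ is polyhedral and bounded sets have bounded inverse images. We single out two cases.
\begin{itemize}
\item The measure is \textit{algebraic} if $\Omega=\R^d_+$ and $\Lambda t=\sum_h t_hv_h$, with nonzero $v_h\in\Q^m_+$. Its mass at the origin is $\psi(0)$, and for large $s$ its Laplace transform is $\psi(z/\langle s,v_1\rangle,\dots,z/\langle s,v_d\rangle)$.
\item The measure is \textit{delayed} if $|\Lambda t|\ge\delta$ on $\Omega$, for a known $\delta>0$.
\end{itemize}

Fix $\theta$, and identify two measures if they agree on $\Delta=\{u\in\R_+^m:|u|\le\theta\}$. This is compatible with convolution, which we write as a product. Let $\cR$ be the set of finite sums of algebraic and delayed measures.

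\begin{LEM}\label{lem:ring}
The set $\cR$ is a $\Q$-algebra. If $K$ is a square matrix over $\cR$ with no mass at the origin, then $I-K$ has an inverse over $\cR$. These operations are effective.
\end{LEM}

\begin{proof}
The product of two elementary measures is elementary, with series $\psi(y)\psi'(y')$, set $\Omega\times\Omega'$ and map $\Lambda t+\Lambda't'$. It is algebraic if both factors are, and delayed if one of them is.

Finitely many algebraic measures may be written with a common list of vectors $v_h$, by adding variables on which their series do not depend. Sums and products of these measures then correspond to sums and products of series. Write $K=K_0+K_1$, where $K_0$ is algebraic with a matrix series $\psi$ and $K_1$ is a sum of delayed terms. We have $\psi(0)=0$, so $I-K_0$ has an algebraic inverse $K_2$, with series $(I-\psi)^{-1}$. Then
\[
(I-K)^{-1}=\sum_{n\ge0}(K_2K_1)^nK_2 ,
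\]
and the terms with $n>\theta/\delta$ vanish on $\Delta$, where $\delta$ is the smallest delay in $K_1$.
\end{proof}

\begin{LEM}\label{lem:mass}
If $\mu\in\cR$ and $B\subset\Delta$ is polyhedral, then $z\mapsto\mu(B)$ is an $E$-function, and it can be computed.
\end{LEM}

\begin{proof}
It suffices to consider $\gamma[\psi](\Omega)$ for a bounded polyhedral $\Omega\subset\R^d_+$. With $\rho_k=|k|!\,\gamma_k(\Omega)$, we have
\[
\gamma[\psi](\Omega)=\sum_{n\ge 0}f_n\frac{z^n}{n!},\qquad f_n=\sum_{|k|=n}\psi_k\rho_k .
\]
We first show that $\rho(y)=\sum_k\rho_ky^k$ is rational. Fix a set $\mathcal I$ of $b\geq 1$ indices. The measures $\gamma_k$ for which $k$ has support $\mathcal I$ have densities on the coordinate subspace $\R^{\mathcal I}$. Up to a null set, $\Omega\cap\R^{\mathcal I}$ is a finite disjoint union of rational simplices. For such a simplex $\Sigma$, with vertices $p_0,\dots,p_b$, Dirichlet's integral gives the known formula (see Baldoni et al.\ \cite{Baldoni})
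\[
\frac{(n+b)!}{n!}\int_\Sigma\langle y,t\rangle^n\,\mathrm dt
=b!\vol(\Sigma)\sum_{n_0+\dots+n_b=n}\ \prod_{h=0}^b\langle y,p_h\rangle^{n_h}.
\]
We multiply by $\prod_{i\in\mathcal I}y_i$ and sum over $n$, to find
\[
\sum_{k:\ \mathrm{supp}\,k=\mathcal I}|k|!\,\gamma_k(\Sigma)\,y^k
=\frac{b!\vol(\Sigma)\prod_{i\in\mathcal I}y_i}{\prod_{h=0}^b(1-\langle y,p_h\rangle)} .
\]
As $\rho_0$ is $0$ or $1$, the series $\rho$ is rational, admissible and computable.

Now put $Y=y_0y_1\cdots y_d$ and consider the admissible series
\[
\psi(y_1,\dots,y_d)\,\rho(Y/y_1,\dots,Y/y_d)=\sum_{k,l}\psi_k\rho_l\,Y^{|l|}\prod_{i=1}^dy_i^{k_i-l_i}.
\]
Its coefficient of $Y^n$ is $f_n$. This gives the bounds on $f_n$ and on the denominators. Theorem \ref{thm:Lip} gives a recurrence for $f_n$, hence one for $f_n/n!$, and hence the differential equation.
\end{proof}

\section{Time-dependent distribution with one buffer}\label{sec:one}

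\subsection{Preliminaries}

We replace the generator $A$ by $zA$. Choose a positive rational $q\ge\max_i|A_{ii}|$ and put $\tilde A=A+qI$. Apart from boundary jumps, the phase moves at the epochs of a Poisson process with rate $zq$, according to the matrix $\tilde A/q$. The \textit{weighted law} at a random time $\tau$ is the row vector of measures
\[
\EE\big[e^{zq\tau};\ \tau<\infty,\ V(\tau)\in\mathrm du,\ \varphi(\tau)=j\big].
\]
Since $\tau=|V(\tau)|$, weighted laws are finite on $\Delta$. By the strong Markov property, they are convolved when pieces of trajectory are put end to end.

In this subsection we consider the \textit{free} walk, which ignores the layers and makes no boundary jumps. For $x\geq0$, let $G_x$ be the $m\times|\cS_-|$ matrix of weighted laws at the first passage below $X(0)-x$, with one row for each initial phase. Let $\hat G_x$ be the corresponding $m\times|\cS_+|$ matrix for the first passage above $X(0)+x$.

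\begin{LEM}\label{lem:passage}
The entries of $G_0$ and $\hat G_0$ are algebraic. For rational $x>0$, those of $G_x$ and $\hat G_x$ are delayed. All can be computed.
\end{LEM}

\begin{proof}
By symmetry, we need only consider $G_x$. Its Laplace transform at $s$, with all $s_i>zq$, is the matrix of first passage probabilities of the walk killed at rate $s_i-zq$ in phase $i$. It has the classical form $Ge^{Ux}$, where the rows of $G$ in $\cS_-$ form the identity, $U$ is the generator of the downward records, and
\begin{equation}\label{eq:WH}
(z\tilde A-\diag(s))\,G+CGU=0 .
\end{equation}
This is the backward equation for $Ge^{Ux}$ at $x=0$; see \cite{Rogers,Asmussen}. The rows of (\ref{eq:WH}) in $\cS_-$ give
\[
U=-\Sigma+zH,\qquad \Sigma=\diag(s_j/|c_j|)_{j\in\cS_-},\qquad H=|C_-|^{-1}(\tilde AG)_- ,
\]
where the subscript selects the rows in $\cS_-$. The other rows then read
\begin{equation}\label{eq:fix}
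G_{ij}=y_{ij}\,(\tilde AG+CGH)_{ij},\qquad i\notin\cS_-,\ j\in\cS_-,
\end{equation}
with $y_{ij}=z/\langle s,v_{ij}\rangle$ and $v_{ij}=e_i+(c_i/|c_j|)e_j$.

Regard the $y_{ij}$ as indeterminates. The polynomial system (\ref{eq:fix}) has Jacobian matrix $I$ at $y=0$, so it has a unique power series solution $G(y)$, and this series converges near $0$. The solutions with nonzero Jacobian determinant are finite in number over the algebraic closure of $\Q(y)$, so elimination gives an algebraic equation for each entry of $G(y)$. If $N$ is a common denominator of the coefficients in (\ref{eq:fix}), iteration shows that $G(Ny)$ has integer coefficients. Thus $G(y)$ and the corresponding matrix $H(y)$ are admissible.

The entries of the probability matrix $G$ lie in $[0,1]$. By (\ref{eq:fix}), those with $i\notin\cS_-$ are small when $s$ is large. By the implicit function theorem, $G=G(y)$ for large $s$, and so $G_0$ is algebraic.

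For $x>0$, we use the expansion
\[
e^{Ux}=\sum_{n\ge0}\int_{t_1+\dots+t_n\le x}e^{-\Sigma t_1}zH\cdots e^{-\Sigma t_n}zH\,e^{-\Sigma(x-t_1-\dots-t_n)}\,\mathrm dt ,
\]
with all $t_h\ge0$. Write out the matrix products, and let $t'_l$ be the sum of those $t_h$ which are attached to the index $l\in\cS_-$. If there are $k_l$ of them, Lebesgue measure is mapped to $\gamma_{k_l}$. Therefore, with new variables $y'=(y'_l)_{l\in\cS_-}$, the entry $(Ge^{Ux})_{ij}$ is the transform of the elementary measure given by
\begin{gather*}
\psi=\big[G(y)\,(I-\diag(y')H(y))^{-1}\big]_{ij},\qquad \Omega=\{(t,t'):|t'|\le x\},\\
\Lambda(t,t')=\sum_{h,l}t_{hl}v_{hl}+\sum_l\frac{t'_l}{|c_l|}e_l+\frac{x-|t'|}{|c_j|}e_j .
\end{gather*}
All series converge absolutely for large $s$. By uniqueness of Laplace transforms, this measure is $(G_x)_{ij}$. It is delayed by $x/\max_l|c_l|$.
\end{proof}

Denote by $E(k,x)$ the weighted law at the first exit of the free walk from $J_k$, when it starts in phase $k$ at level $x\in J_k$.

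\begin{LEM}\label{lem:exit}
For rational $x$, the entries of $E(k,x)$ belong to $\cR$ and can be computed.
\end{LEM}

\begin{proof}
Let $J_k=[x_1,x_2]$ and $b=x_2-x_1$. Split $E(k,x)$ into $E_-$ and $E_+$ according to the sign of the rate at the exit. We use the usual decomposition on the endpoint which is crossed first, as in \cite{DL}:
\[
\begin{bmatrix}E_-&E_+\end{bmatrix}
\begin{bmatrix}I&(\hat G_b)_-\\ (G_b)_+&I\end{bmatrix}
=\begin{bmatrix}(G_{x-x_1})_k&(\hat G_{x_2-x})_k\end{bmatrix},
\]
where the outer subscripts select rows. The off-diagonal blocks are delayed, and Lemma \ref{lem:ring} applies.
\end{proof}

\subsection{Probability distributions}

\begin{Thm}\label{thm:one}
Consider models with one buffer and rational data.
\begin{enumerate}[(a)]
\item Let $f(z)$, $z>0$, be the probability (\ref{eq:p}) when the generator is $zA$. Then $f$ is an $E$-function, and there is an algorithm which computes it from the data.
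\item There is an algorithm which, given finitely many probabilities of the form (\ref{eq:p}) and a polynomial with rational coefficients, decides whether the value of the polynomial at these probabilities is negative, zero or positive.
\end{enumerate}
\end{Thm}

\begin{proof}
(a) We call \textit{epochs} the time $0$, the Poisson epochs and the boundary jumps. A boundary jump which occurs at time $0$ or at a Poisson epoch is counted as a separate, later epoch. By (\ref{eq:nonzeno}), two successive boundary jumps with no Poisson epoch in between take place at different endpoints, so the time between them is bounded below. The expected number of epochs in $[0,\theta]$ is therefore finite.

Let $\nu$ be the sum of the weighted laws at all boundary jumps, where we record the phase before the jump. It satisfies the renewal equation
\[
\nu=E(i_0,a)+\nu K,\qquad\text{where row $i$ of $K$ is }\ \sum_k\Gamma_{ik}E(k,\beta_i).
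\]
We complete vectors and matrices with zeros on $\cS_0$. By (\ref{eq:nonzeno}), $K$ has no mass at the origin. By Lemmas \ref{lem:ring} and \ref{lem:exit}, the entries of $\nu$ belong to $\cR$.

For the free walk, let $F$ be the sum of the matrices of weighted laws at time $0$ and at all Poisson epochs. It is algebraic, with series $(I-\diag(y)\tilde A)^{-1}$ and vectors $e_1,\dots,e_m$. For the model with feedback, let $\mu$ be the sum of the weighted laws at all epochs, where we now record the phase chosen at the epoch. After time $0$, and after each boundary jump, the process follows a free walk until the next boundary jump. We count all the epochs of that free walk and remove those which come strictly after its exit from the layer. This gives
\[
\mu=(e_{i_0}^{\top}+\nu\Gamma)F-\nu(F-I),
\]
so that the entries of $\mu$ belong to $\cR$.

Finally, consider an epoch at which $V=u$, with $|u|<\theta$, and at which phase $j$ is chosen. Put $u'=u+(\theta-|u|)e_j$. This epoch is the last one strictly before $\theta$ if and only if $a+\langle c,u'\rangle\in J_j$ and there is no Poisson epoch in $(|u|,\theta)$. The second condition has probability $e^{-zq(\theta-|u|)}$. Hence
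\[
f(z)=e^{-zq\theta}\,\mu_j\big(\{u:\ |u|<\theta,\ u'\in B,\ a+\langle c,u'\rangle\in J_j\}\big),
\]
and we conclude by Lemma \ref{lem:mass}.

(b) By (a), the number in question is the value at $1$ of an $E$-function which we can compute. Theorem \ref{thm:AR} decides whether it is zero. If it is not, its sign is found by approximating it closely enough. This is possible because
\[
f(z)=e^{-zq\theta}\sum_{n\ge0}p_n\frac{(zq\theta)^n}{n!},
\]
where $p_n\in[0,1]$ is the conditional probability of the event given $n$ Poisson epochs, and the $p_n$ are obtained from the Taylor coefficients of $f$.
\end{proof}

By a change of units, $f(z)$ is also the probability (\ref{eq:p}) for the generator $A$ when $\theta$, $a$, $B$ and the layers are multiplied by $z$. The time-dependent distributions thus satisfy ordinary linear differential equations along every rational ray in space and time.

\begin{Rem}
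\textbf{Link with Markov reward models.}
In the logic CSRL of Baier et al.\ \cite{Baier}, one asks whether the probability of reaching a goal set through allowed states, within time $\theta$ and with accumulated reward at most $x$, exceeds a threshold. Make the goal states and the forbidden states absorbing, with reward $0$. The probability becomes a sum of terms (\ref{eq:p}). For rational data the question is therefore decidable, with any number of rewards and including the case of equality. This extends the corresponding result of \cite{Aziz} for chains without rewards.
\end{Rem}

\section{Time-dependent distribution with two buffers}\label{sec:two}

We fix the routing, and number the buffers so that $r_1\ge r_2$. Throughout this section, $k$ is one buffer and $l$ is the other.

\subsection{Boundary effect}

We only use rate vectors $\pm ve_k$, with $v\ge0$. During a time $t$, the rate $ve_k$ adds $y=vt$ to buffer $k$. The rate $-ve_k$ drains buffer $k$ and, once it is empty, reduces the inflow of buffer $l$. Its effect on the contents $x=(x_1,x_2)$ is
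\begin{equation}\label{eq:drain}
x_k\ \mapsto\ (x_k-y)^+,\qquad x_l\ \mapsto\ \big(x_l-r_k(y-x_k)^+\big)^+ .
\end{equation}
Both maps are nondecreasing in $x$ and positively homogeneous in $(x,y)$.

Let $U_k^v$ and $D_k^v$ be the Markov kernels on $\R_+^2$ obtained by applying the rates $ve_k$ and $-ve_k$ for an exponential time with mean $1$. We omit $v$ when $v=1$, and $U_k^0=D_k^0=I$. Kernels act on the right on finite signed measures, so that products are read from left to right. The kernels $U_1^u$ and $U_2^v$, for all $u$ and $v$, commute with each other. Define
\begin{gather*}
a_k=2U_k-I,\qquad b_k=2D_k-I,\qquad \Pi_k=I-b_ka_k,\\
h_k=U_l^{r_k}-U_k,\qquad g_k=(1+r_k)^{-1}I-U_k,
\end{gather*}
and, if $r_k>0$,
\[
g_k'=(1+r_k)\big(I-(1+r_k^{-1})D_k^{1/r_k}\big).
\]
We also need the kernel $Q_k$ which empties buffer $k$, leaves buffer $l$ unchanged, and multiplies the mass by $e^{-x_k}$. Directly from the definition,
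\begin{equation}\label{eq:Q}
Q_k^2=Q_k,\qquad U_l^vQ_k=Q_kU_l^v,\qquad U_k^vQ_k=(1+v)^{-1}Q_k .
\end{equation}
In particular, $a_kQ_k=0$.

\begin{LEM}\label{lem:id}
\begin{enumerate}[(a)]
\item[]
\item For $u,v\ge0$ with $u+v>0$,
\begin{equation}\label{eq:UD}
U_k^uD_k^v=\frac{uU_k^u+vD_k^v}{u+v}.
\end{equation}
Consequently $a_kb_k=I$, and $g_kg_k'=I$ if $r_k>0$.
\item One has $h_k\Pi_k=Q_kh_k$.
\end{enumerate}
\end{LEM}

\begin{proof}
(a) Let $\mathcal E,\mathcal E'$ be independent exponential variables with mean $1$. By (\ref{eq:drain}), adding $u\mathcal E$ and then draining $v\mathcal E'$ has the same effect as adding or draining the difference. By lack of memory, the difference is distributed as $u\mathcal E$ with probability $u/(u+v)$, and as $-v\mathcal E$ otherwise. This is (\ref{eq:UD}). The two identities follow on expanding the products, with $u=1$ and with $v=1$ or $v=1/r_k$.

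(b) By (a), $\Pi_k=a_kb_k-b_ka_k=4(U_kD_k-D_kU_k)$. Start from $x$, and use the same two amounts in both orders. If the drained amount is at most $x_k$, the two results coincide. Otherwise, which has probability $e^{-x_k}$, the excess is exponential and the two results are distributed as if buffer $k$ had been empty at the start. Thus
\begin{equation}\label{eq:PiQ}
\Pi_k=Q_k\Pi_k .
\end{equation}
Next, let $\rho$ be carried by the axis $x_k=0$, and write $r=r_k$. On this axis $D_k$ acts as $D_l^{r}$. By (\ref{eq:UD}),
\[
\rho\, U_l^{r}D_k=\tfrac12\rho\,(U_l^{r}+D_l^{r}),\qquad
\rho\, U_kD_k=\tfrac12\rho\,(U_k+D_l^{r}),
\]
the first equation being trivial if $r=0$. We subtract and get $\rho h_kD_k=\frac12\rho h_k$. This means that $Q_kh_kb_k=0$, so that $Q_kh_k\Pi_k=Q_kh_k$. Finally, $h_kQ_k=Q_kh_kQ_k$ by (\ref{eq:Q}), and (\ref{eq:PiQ}) gives
\[
h_k\Pi_k=h_kQ_k\Pi_k=Q_kh_kQ_k\Pi_k=Q_kh_k\Pi_k=Q_kh_k .\qedhere
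\]
\end{proof}

\subsection{Counters}

The \textit{moves} are the kernels $I$, $U_k$, $D_k$ and, when $r_k>0$, $U_l^{r_k}$ and $D_k^{1/r_k}$, for $k=1,2$. There are at most nine of them, and each corresponds to one rate vector. By a \textit{polynomial} we mean here a rational linear combination of finite products of moves.

Put $h=h_1h_2$. We represent a pair of counters $n=(n_1,n_2)\in\N^2$ by the signed measure
\[
w_n=\delta_0\,a_1^{n_1}a_2^{n_2}\,h .
\]
The measure $\delta_0a_k^{n_k}$ is a signed combination of Erlang distributions with at most $n_k$ stages. The factor $h$ makes Lemma \ref{lem:id}(b) available. We also define
\[
\eta=\begin{cases}\delta_0(I-U_1)(I-U_2)&\text{if }r_1=r_2=0,\\ \delta_0(I-U_2)&\text{if }r_1>0,\end{cases}
\]
and we write $\hat\mu=\int e^{-x_1-x_2}\mu(\mathrm dx)$ and $[0,x]=[0,x_1]\times[0,x_2]$.

\begin{LEM}\label{lem:counter}
There exist polynomials $P_1$, $P_2$ and $O$ with the following properties.
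\begin{enumerate}[(a)]
\item For every finite measure $\mu$, one has $\mu\,hP_1P_2=\hat\mu\,w_0$.
\item For every $n\in\N^2$,
\[
w_na_k=w_{n+e_k},\qquad w_nP_k=1_{\{n_k=0\}}w_n,\qquad w_n(I-P_k)b_k=1_{\{n_k>0\}}w_{n-e_k}.
\]
\item One has $w_0O=\eta$.
\end{enumerate}
\end{LEM}

\begin{proof}
By (\ref{eq:Q}), $h_lQ_k=Q_kg_l$. With Lemma \ref{lem:id}(b), this gives
\begin{equation}\label{eq:hPi}
h\Pi_k=h_lQ_kh_k=Q_kh_kg_l .
\end{equation}
If $r_l=0$, then $g_l=h_l$ and we take $P_k=\Pi_k$. If $r_l>0$, we take $P_k=\Pi_kg_l'h_l$. In both cases,
\[
hP_k=Q_kh .
\]
Statement (a) follows because $\mu Q_1Q_2=\hat\mu\,\delta_0$. The first identity in (b) holds by commutation. The second holds because $a_kQ_k=0$, while $Q_k$ fixes the measures carried by the axis $x_k=0$. The third follows from the second and from $a_kb_k=I$.

If $r_1=r_2=0$, then $w_0=\eta$ and we take $O=I$. Let $r_1>0$. By (\ref{eq:hPi}),
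\[
w_0\Pi_2g_1'=\delta_0h_2=\eta-\eta',\qquad\text{where }\eta'=\delta_0(I-U_1^{r_2}).
\]
Draining fixes $\delta_0$, and $D_1$ acts as $D_2^{r_1}$ on the axis $x_1=0$. Hence (\ref{eq:UD}) gives
\[
\eta D_1=\frac1{1+r_1}\,\eta,\qquad \eta'D_1=\frac{r_2}{1+r_2}\,\eta' .
\]
The two factors differ because $r_1r_2<1$. We may therefore take for $O$ a rational multiple of $\Pi_2g_1'\big(D_1-\frac{r_2}{1+r_2}I\big)$.
\end{proof}

\begin{LEM}\label{lem:eta}
One has $\eta(\{0\})=1$ and $\eta D_2=\eta/2$. Moreover, $\eta M([0,x])\ge0$ for every product $M$ of moves and every $x\in\R^2_+$.
\end{LEM}

\begin{proof}
The first claim is clear, and the second follows from (\ref{eq:UD}). If $r_1>0$, then $\eta M([0,x])$ is the probability of ending in $[0,x]$ from the empty state, minus the same probability from a larger state. It is nonnegative by monotonicity. If $r_1=r_2=0$, each move acts on one buffer only, and $\eta M([0,x])$ is the product of two such differences.
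\end{proof}

\subsection{Distribution at time $\theta$}

We define a distribution $p$ on the moves. The move $I$ has probability $2/10$. For each buffer, the moves which fill it share the probability $1/10$ equally, and the moves which drain it share $3/10$ equally. In the \textit{reference network} $\cN_0$, the phases are the moves, the initial phase is $I$, and a new phase is drawn from $p$ at each epoch of a Poisson process with rate $1$.

A \textit{two-counter machine} is a finite list of instructions of three kinds: ``increase counter $k$ and go to $i$''; ``if counter $k$ is zero go to $i$, otherwise decrease it and go to $i'$''; and ``halt''. It is undecidable whether a machine which starts with both counters at zero halts (Minsky \cite{Minsky}). We may assume that a machine empties both counters before halting.

\begin{Thm}\label{thm:two}
Fix rational $r_1,r_2\in[0,1]$ with $r_1r_2<1$. There is an algorithm which associates to each two-counter machine $\cM$ a network $\cN_\cM$ with this routing, with the same set of rate vectors as $\cN_0$, and with an irreducible rational generator. Both networks are stable, and the following holds for every $\theta\in(0,\infty]$.
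\begin{enumerate}[(a)]
\item If $\cM$ does not halt, then $Z(\theta)$ has the same distribution in $\cN_\cM$ and in $\cN_0$.
\item If $\cM$ halts, then $\PP[Z(\theta)=0]$ is strictly larger in $\cN_\cM$ than in $\cN_0$.
\end{enumerate}
\end{Thm}

\begin{proof}
\textbf{Step 1. A weighted graph.}
Take as vertices the instructions of $\cM$ and two more vertices $\mathsf s$ and $\mathsf e$. Draw arrows, labelled with polynomials, as follows:
\begin{itemize}
\item from $\mathsf s$ to the first instruction, with label $hP_1P_2$;
\item from an instruction which increases counter $k$ to its successor, with label $a_k$;
\item from a test of counter $k$ to its successors $i$ and $i'$, with labels $P_k$ and $(I-P_k)b_k$;
\item from ``halt'' to $\mathsf e$, with label $O$.
\end{itemize}
Since $I$ is a move, we may write all the labels with products of one and the same length. Replace each arrow by one path for each term $\lambda M_1\cdots M_d$ of its label, with new inner vertices. The edges of this path carry the moves $M_1,\dots,M_d$ and the weights $\lambda,1,\dots,1$. No edge enters $\mathsf s$ or leaves $\mathsf e$.

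Let $\Xi_j$ be the sum, over the paths of length $j$ from $\mathsf s$ to $\mathsf e$, of the product of the weights times the product of the moves. By Lemma \ref{lem:counter}, every sequence of arrows which departs from the computation of $\cM$ contributes zero. Hence, for every finite measure $\mu$,
\begin{equation}\label{eq:Xi}
\mu\,\Xi_j=\begin{cases}\hat\mu\,\eta&\text{if $\cM$ halts and }j=j_0,\\ 0&\text{otherwise,}\end{cases}
\end{equation}
where $j_0$ is the length of the paths which follow the halting computation.

\medskip\noindent\textbf{Step 2. The phase process.}
Choose a rational $\kappa>0$ such that, for each vertex and each move $M$, the edges which leave the vertex and carry $M$ satisfy $\kappa\sum|\lambda|<p(M)$. We define a Markov chain $(M_n,\xi_n)$, where $M_n$ is a move and the \textit{state} $\xi_n$ is a vertex with a sign. The vertex $\mathsf s$ always has the sign $+$. Given $\xi_n=(v,\sigma)$, the next pair is chosen as follows.
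\begin{itemize}
\item Let $v\ne\mathsf e$. For each edge from $v$ to $v'$ with move $M$ and weight $\lambda$, we take the move $M$ and the state $(v',\sigma\,\mathrm{sign}\,\lambda)$ with probability $\kappa|\lambda|$. For each move $M$, we take $M$ and the state $\mathsf s$ with what remains of the probability $p(M)$.
\item Let $v=\mathsf e$. The next state is $\mathsf s$. The move is drawn from $p$, modified by adding $\sigma/10$ to $p(I)$ and subtracting $\sigma/10$ from $p(D_2)$. This is possible since $p(I)=2/10$ and $p(D_2)\ge3/20$.
\end{itemize}
The chain starts from $(I,\mathsf s)$, and we keep only the pairs which it can reach. Each of them leads to $(I,\mathsf s)$ in one step, so the transition matrix $P$ is irreducible. The network $\cN_\cM$ has these pairs as phases, the generator $P-I$, and in each phase the rate vector of its move.

\medskip\noindent\textbf{Step 3. The levels at the Poisson epochs.}
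Let the moves $M_0,M_1,\dots$ last independent exponential times $\mathcal E_0,\mathcal E_1,\dots$ with mean $1$. Let $W_n$ be the vector of contents after $M_n$, so that $W_0=0$. Denote by $\mu_n$ the distribution of $W_n$, and put $\nu_n=\PP[W_n\in\cdot\,,\ \xi_n=\mathsf s]$. In $\cN_0$, the distribution of $W_n$ is $\mu^0_n=\delta_0K^n$, with $K=\sum_Mp(M)M$.

Consider the signed measure
\[
\zeta_n=\PP[W_n\in\cdot\,,\ \xi_n=(\mathsf e,+)]-\PP[W_n\in\cdot\,,\ \xi_n=(\mathsf e,-)] .
\]
We decompose on the last visit to $\mathsf s$ and obtain $\zeta_n=\sum_{j=1}^n\kappa^j\,\nu_{n-j}\,\Xi_j$. At every vertex other than $\mathsf e$, the next move has distribution $p$. Therefore
\[
\mu_{n+1}=\mu_nK+\tfrac1{10}\,\zeta_n(I-D_2)=\mu_nK+\alpha_n\eta ,
\]
by (\ref{eq:Xi}) and Lemma \ref{lem:eta}. Here $\alpha_n=\kappa^{j_0}\hat\nu_{n-j_0}/20>0$ if $\cM$ halts and $n\ge j_0$, and $\alpha_n=0$ otherwise. It follows that
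\begin{equation}\label{eq:diff}
\mu_n-\mu_n^0=\sum_{j=0}^{n-1}\alpha_j\,\eta K^{n-1-j}.
\end{equation}
If $\cM$ does not halt, then $\mu_n=\mu_n^0$ for all $n$. In any case, by Lemma \ref{lem:eta},
\begin{equation}\label{eq:ineq}
(\mu_n-\mu_n^0)([0,x])\ \ge\ \alpha_{n-1}\,\eta([0,x])\ \ge\ 0,\qquad n\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 4. Finite horizon.}
Let $T$ be an independent exponential time with rate $s$. The number of Poisson epochs before $T$ is geometric and, given this number, the durations of the moves in $[0,T]$ are independent and exponential with rate $1+s$. By homogeneity, for bounded continuous $F$,
\[
\int_0^\infty e^{-st}\,\EE F(Z(t))\,\mathrm dt=\sum_{n\ge0}(1+s)^{-n-1}\,\EE F\big(W_n/(1+s)\big).
\]
As $\EE F(Z(t))$ is continuous in $t$, the sequence $(\mu_n)$ determines it. This proves (a) for $\theta<\infty$.

Given $n$ Poisson epochs in $[0,\theta]$, the durations are distributed as $\mathcal E_0,\dots,\mathcal E_n$, rescaled to have sum $\theta$. With an independent Poisson variable $N$ of mean $\theta$, homogeneity gives
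\begin{equation}\label{eq:dir}
Z(\theta)\ \overset{d}{=}\ \frac{\theta}{\mathcal E_0+\dots+\mathcal E_N}\,W_N .
\end{equation}
In particular, $\PP[Z(\theta)=0]=\sum_ne^{-\theta}\theta^n\mu_n(\{0\})/n!$. With (\ref{eq:ineq}) at $x=0$, this proves (b) for $\theta<\infty$.

\medskip\noindent\textbf{Step 5. Steady state.}
From any state, the next move fills buffer $k$ with probability $1/10$, at a speed at most $1$, and drains it with probability at least $2/10$, at a speed at least $1$. Let $S_k$ be the signed amount which the move applies to buffer $k$. Then
\[
\EE\, e^{S_k/4}\le1+\tfrac1{10}\cdot\tfrac13-\tfrac2{10}\cdot\tfrac15=\tfrac{149}{150},
\]
and the new content of buffer $k$ is at most $(x_k+S_k)^+$. With $L(x)=e^{x_1/4}+e^{x_2/4}$, we obtain
\[
\EE[L(W_{n+1})\mid W_n,\xi_n]\le\tfrac{149}{150}L(W_n)+2 .
\]
From any bounded set, the moves $D_1$ and $D_2$ take $(W_n,\xi_n)$ to the point $(0,\mathsf s)$ in two steps, with a probability which is bounded below. The chain may stay at that point, by the move $I$. By Foster's criterion, $(W_n,\xi_n)$ converges in total variation to a distribution which gives positive mass to $(0,\mathsf s)$ and for which $L$ is integrable. The same holds in $\cN_0$.

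Let $\pi$ and $\pi^0$ be the limits of $\mu_n$ and $\mu_n^0$. The fraction in (\ref{eq:dir}) tends to $1$ in probability as $\theta\to\infty$. Both networks are thus stable, and $\pi$ and $\pi^0$ are the distributions of $Z(\infty)$. If $\cM$ does not halt, then $\pi=\pi^0$. If it halts, then $\alpha_n$ tends to some $\alpha>0$, and (\ref{eq:ineq}) gives
\begin{equation}\label{eq:stat}
(\pi-\pi^0)([0,x])\ \ge\ \alpha\,\eta([0,x]).
\end{equation}
We take $x=0$ to complete the proof.
\end{proof}

\begin{Cor}\label{cor:noformula}
Fix a rational open routing and $\theta\in(0,\infty]$, and consider the stable networks with rational data and an irreducible generator.
\begin{enumerate}[(a)]
\item No algorithm decides whether two networks have the same value of $\PP[Z(\theta)=0]$.
\item No algorithm computes, for every network, two $E$-functions $f_1$ and $f_2$ such that $\PP[Z(\theta)=0]=f_1(1)/f_2(1)$, even if algebraic coefficients are allowed.
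\end{enumerate}
\end{Cor}

\begin{proof}
An algorithm for (a) would solve the halting problem. An algorithm for (b), followed by Theorem \ref{thm:AR}, would give one for (a).
\end{proof}

Isolated solutions of Riccati equations with rational coefficients are algebraic matrices, and the entries of the exponential of an algebraic matrix are values of $E$-functions. Statement (b) therefore excludes any general procedure which gives the answer as a finite rational expression in such matrices and their exponentials. Erlangization does not restore such a formula: by integration over $\theta$, Theorem \ref{thm:two} and the corollary remain true for an independent Erlang horizon.

\section{Illustration}\label{sec:ill}

For one buffer, take two phases with $c_1=1$, $c_2=-1$ and $A_{12}=A_{21}=q=1$. Equation (\ref{eq:fix}) becomes $G_{12}=y(1+G_{12}^2)$, with $v_{12}=e_1+e_2$, and its solution is
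\[
G_{12}=\sum_{n\ge0}\frac{(2n)!}{n!\,(n+1)!}\,y^{2n+1}.
\]
The measure $\gamma[G_{12}]$ has density $I_1(2zt)/t$, where $I_n$ denotes the modified Bessel function. The return time is $2t$. After removing the weight, we find that the walk started in phase $1$ stays above its initial level until $\theta$ with probability
\[
f(z)=e^{-z\theta}\big(I_0(z\theta)+I_1(z\theta)\big).
\]
This classical formula is the simplest nontrivial case of Theorem \ref{thm:one}.

For two buffers in parallel or in tandem there are five moves, with rate vectors
\begin{equation}\label{eq:five}
(0,0),\quad(\pm1,0),\quad(0,\pm1).
\end{equation}
In these cases, Theorem \ref{thm:two} bears on some very familiar questions.

\begin{Thm}\label{thm:product}
Consider stable networks with the rate vectors (\ref{eq:five}) and an irreducible rational generator, and write $Z=Z(\infty)$.
\begin{enumerate}[(a)]
\item For parallel queues, each of the following questions is undecidable, even when it is known that $\PP[Z_k>x]=\frac12e^{-x/2}$ for $k=1,2$ and $x\geq0$. Are $Z_1$ and $Z_2$ independent? Are they uncorrelated? Is $\PP[Z_1=Z_2=0]$ larger than $1/4$?
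\item For queues in tandem, it is undecidable whether $\EE Z_2$ is smaller than in the five-phase network $\cN_0$.
\end{enumerate}
\end{Thm}

\begin{proof}
(a) Let $\chi$ be the exponential distribution with rate $1/2$, and let $\rho=\frac12\delta_0+\frac12\chi$. For a single buffer, with the kernels $U$ and $D$ of speed $1$, one has $\rho U=\chi$ and $\rho D=\frac23\delta_0+\frac13\chi$. Hence $\rho(\frac14U+\frac34D)=\rho$. Since each move acts on one buffer only, $\pi^0=\rho\otimes\rho$.

Both marginals of $\eta$ vanish, and the moves preserve this property. By (\ref{eq:diff}), both marginals of $\pi$ are equal to $\rho$, for every machine. If $\cM$ does not halt, then $\pi=\rho\otimes\rho$. If it halts, (\ref{eq:stat}) reads
\[
\PP[Z_1\le x_1,Z_2\le x_2]-\PP[Z_1\le x_1]\,\PP[Z_2\le x_2]\ \ge\ \alpha\,e^{-x_1-x_2}.
\]
Then $\PP[Z_1=Z_2=0]\ge\frac14+\alpha$. The covariance is the integral of the left-hand side over $\R_+^2$, so it is at least $\alpha$.

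(b) Here $\eta([0,x])=e^{-x_2}$. If $\cM$ halts, we let $x_1\to\infty$ in (\ref{eq:stat}) and integrate over $x_2$. We find that $\EE Z_2$, which is finite by Step 5, is smaller in $\cN_\cM$ than in $\cN_0$ by at least $\alpha$. If $\cM$ does not halt, the two means are equal.
\end{proof}

\begin{Rem}
\textbf{Computational issues.}
We give no bound on the running time in Theorem \ref{thm:one}, and we do not propose it as a numerical substitute for Erlangization. Conversely, Theorem \ref{thm:two} is no obstacle to approximation, since the gap $\alpha$ is exponentially small in the running time of the machine. Nor does it exclude representations by series or integrals for which equality cannot be tested. We do not know whether undecidability persists when the number of phases is fixed, or when all net rates are different from zero.
\end{Rem}

\end{document}
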